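# Minimax Power Spectrum Estimation for Scale-invariant Multi-reference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compactly supported signal is observed $M$ times, each time after a random translation, a random dilation, and the addition of white noise of variance $\sigma^2$. For uniform dilations, Hirn and Little estimate its power spectrum on a fixed frequency window with mean squared error $O((\sigma^4/M)^{2/3})$. This article finds the optimal rate on the whole frequency line. Over a Sobolev ball of smoothness $s$, and for $1\le\sigma^4\le M^{1-\delta}$, the minimax risk has order $(\sigma^4/M)^{(4s+1)/(4s+4)}$ if $s\ge 1/2$ and $(\sigma^4/M)^{2s/(2s+1)}$ if $s\le 1/2$. One estimator attains all of these rates, without knowing $s$ and without logarithmic losses. On a fixed window it attains the optimal rate $\sigma^4/M$. The method extends to known dilation laws whose Mellin transform decays polynomially.

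## I. Introduction

Multi-reference alignment (MRA) is the problem of recovering a signal $f$ from many noisy, randomly translated copies. At high noise the copies cannot be aligned, and one averages translation invariant features instead [6]. The basic such feature is the power spectrum $Pf=|\widehat f|^2$, where $\widehat f(\omega)=\int f(x)e^{-ix\omega}dx$. We study its estimation in the model of Hirn and Little [1], in which each copy is also rescaled.

**Model 1** (Noisy dilation MRA). For a real $f\in L^2(\mathbb R)$, one observes on $I=[-\frac12,\frac12]$
$$y_j=f_j+\varepsilon_j,\qquad f_j(x)=f\big((1-\tau_j)^{-1}(x-t_j)\big),\qquad 1\le j\le M,$$
where:

- (i) each $f_j$ is supported in $I$;
- (ii) the pairs $(t_j,\tau_j)$ are independent copies of a pair $(t,\tau)$;
- (iii) $\tau$ is uniform, with mean zero and variance $0<\eta^2\le 1/12$;
- (iv) $\varepsilon_j\,dx=\sigma\,dB_j$, for Brownian motions $B_j$ independent of each other and of the pairs.

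As in the main theorem of [1], $\sigma$ and the law of $\tau$ are known, while the law of $t$ is not.

Wavelet invariants were used in [2] to reduce the bias caused by dilations. In [1] the bias is removed asymptotically, by smoothing the mean power spectrum at a width $L$ and inverting the dilation average. Under decay conditions on $(Pf)''$ and $(Pf)'''$, Theorem 2 of [1] bounds the mean squared error (MSE) on a bounded window $\Omega$ by
$$C_{f,\Omega}\Big(\frac{\eta^2}{M}+L^4+\frac{\sigma^2\vee\sigma^4}{L^2M}\Big).\tag{1}$$
For $\sigma\ge1$ the best $L$ gives $(\sigma^4/M)^{2/3}$. A remark in [1] notes the rate $\sigma^4/M$ for wavelet features, but recovering $Pf$ from them is unstable. Yin, Little and Hirn [3] obtain the rate $M^{-2/3}$ for the bispectrum, again on a bounded window.

These results leave two questions open: how well can all of $Pf$ be estimated, and which rates are optimal? The guarantees of [4], [5] for signals that are not bandlimited concern models without dilations. The lower bounds of [7]–[9] concern finite dimensional signals.

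We answer both questions. Let $\mathcal F_s$ be the set of real $f$ supported in $[-\frac14,\frac14]$ with $\frac1{2\pi}\int(1+\omega^2)^sPf\,d\omega\le1$. For $1\le W\le\infty$ define
$$\mathcal R(s,W)=\inf_{\check g}\ \sup\ \mathbb E\|\check g-Pf\|^2_{L^2(-W,W)}.$$
The infimum is over all estimators, and the supremum is over $f\in\mathcal F_s$ and all translations with $|t|\le\frac18$. For fixed $\eta$ and $\delta\in(0,1)$, and for $1\le\sigma^4\le M^{1-\delta}$, we prove that
$$\mathcal R(s,\infty)\asymp\begin{cases}(\sigma^4/M)^{\frac{4s+1}{4s+4}},& s\ge\frac12,\\[2pt] (\sigma^4/M)^{\frac{2s}{2s+1}},&0<s\le\frac12.\end{cases}\tag{2}$$
For $s>5/4$ this rate on the whole line is faster than the rate of [1] on a fixed window. We also show that (1) holds with $L^4$ deleted and $L^2$ replaced by $1$, with no regularity assumption.

Most of the argument applies to other dilation laws, an extension proposed in [1] and [3]. Write $\langle z\rangle=(1+z^2)^{1/2}$.

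**Model 2** (Dilations of order $\beta\ge0$). Replace (iii) by the following: $|\tau|\le\frac12$, $\mathbb E\tau=0$, $\operatorname{Var}\tau=\eta^2$, and there are $b_0,b_1>0$ such that $\mu(z)=\mathbb E(1-\tau)^{3/2+iz}$ satisfies
$$b_0\langle z\rangle^{-\beta}\le|\mu(z)|\le b_1\langle z\rangle^{-\beta},\qquad z\in\mathbb R.$$

Several ingredients have precedents. Mellin inversion is the standard tool for multiplicative noise [10]. A change of exponent as in (2) is familiar from wavelet estimation [11], where the sparse regime carries a logarithm. We avoid the logarithm by using $Pf\ge0$ and taking a minimum over scales, in the spirit of multiscale methods [12], [13]. The comparison of divergences with moment tensors follows [7]. The hard signals are selected by a pigeonhole argument of the kind used by Mandache [14]; see also [15], [16].

Section II inverts the dilation average for an infinite sample. Section III constructs the estimators and bounds their errors. Section IV proves the lower bounds, and Section V lists open questions. Technical lemmas are proved in the appendices.

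### A. Notation

We set
$$\lambda=1-\tau,\qquad g=Pf,\qquad \nu=\frac{\sigma^2}{\sqrt M},\qquad \alpha=\frac{4s+1}{4s+2\beta+2}\wedge\frac{2s}{2s+\beta}.$$
The first expression for $\alpha$ applies when $s\ge\beta/2$. We write $a^*$ for the conjugate of $a$, $a_+=a\vee0$, and $\|X\|_{(p)}=(\mathbb E|X|^p)^{1/p}$.

The autocorrelation $R(u)=\int f(x)f(x+u)dx$ has $\widehat R=g$, and that of $f_j$ is $R_j=\lambda_jR(\cdot/\lambda_j)$. Since $\mathbb P(\lambda\ge1)>0$, the signal $f$ is supported in an interval of length one. Thus $R$ is supported in $[-1,1]$ and $\|R\|_2\le\|f\|_2^2$.

Fix smooth even functions $\kappa,\chi$ with values in $[0,1]$ and compact supports in $(-2,2)$ and $(-1,1)$ respectively, such that $\kappa=1$ on $[-1,1]$ and $\chi(0)=1$.

In the upper bounds, implied constants depend only on $\beta,b_0,s$ and on auxiliary exponents such as $p,r,N$. In the lower bounds they may also depend on $\delta$ and the law of $\tau$. They never depend on $M$, $\sigma$ or $W$.

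## II. Infinite sample estimate

Define the dilation average and the Mellin transform by
$$Th(u)=\mathbb E[\lambda^2h(\lambda u)],\qquad \mathcal Mh(z)=\int_0^\infty h(u)u^{-1/2-iz}du .$$
Since $\mathcal Mh$ is the Fourier transform of $e^{x/2}h(e^x)$, the map $(2\pi)^{-1/2}\mathcal M$ is unitary from $L^2(0,\infty)$ onto $L^2(\mathbb R)$. A change of variables and an integration by parts give
$$\mathcal M[\lambda^2h(\lambda\cdot)]=\lambda^{3/2+iz}\mathcal Mh,\qquad \mathcal MTh=\mu\,\mathcal Mh,\qquad \mathcal M[uh'+\tfrac12h]=iz\,\mathcal Mh.\tag{3}$$

Under Model 1, with $a=\sqrt3\eta$,
$$\mu(z)=\frac{(1+a)^{5/2+iz}-(1-a)^{5/2+iz}}{2a(5/2+iz)}.\tag{4}$$
The numerator has modulus at least $(1+a)^{5/2}-(1-a)^{5/2}=5a\,\mathbb E\lambda^{3/2}\ge5a$, and at most $6$. So Model 1 is a case of Model 2 with $\beta=1$, $b_0=1$ and $b_1=3/a$. In particular, our upper bounds for Model 1 are uniform in $\eta$.

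**Proposition 1.** *Assume Model 2, and let $\varphi\in C_c^\infty(\mathbb R)$ be real and even. There is a unique even $\psi=T^{-1}\varphi\in L^2(\mathbb R)$ with $T\psi=\varphi$. It is real, and*
$$|\mathcal M\psi(z)|\le b_0^{-1}\langle z\rangle^\beta|\mathcal M\varphi(z)|,\qquad \mathbb E\langle\psi,R_j\rangle=\langle\varphi,R\rangle .$$
*In particular, $g(\omega)=\mathbb E\langle T^{-1}\varphi_\omega,R_j\rangle$ for $\varphi_\omega(u)=\kappa(u)\cos(\omega u)$.*

*Proof.* The function $e^{x/2}\varphi(e^x)$ is Schwartz, so $\mathcal M\varphi/\mu\in L^2$. By (3), the equation $\mathcal M\psi=\mathcal M\varphi/\mu$ defines the unique even solution. It is real because $\psi^*$ is also a solution. Finally, $\langle\psi,R_j\rangle=\langle\lambda_j^2\psi(\lambda_j\cdot),R\rangle$ has expectation $\langle T\psi,R\rangle$. ∎

## III. Finite sample estimates

Write $dY_j=f_j\,dx+\sigma\,dB_j$ for the data. For real even $\psi\in L^2(\mathbb R)$, define the iterated Itô integrals
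$$Q_j(\psi)=2\iint_{x'<x}\psi(x-x')\,dY_j(x')\,dY_j(x),\qquad \overline Q=\frac1M\sum_{j=1}^MQ_j,$$
where $x,x'\in I$. Expanding $dY_j$ gives
$$Q_j(\psi)=\langle\psi,R_j\rangle+2\sigma\int_I(\psi*f_j)\,dB_j+2\sigma^2\iint_{x'<x}\psi(x-x')\,dB_j(x')\,dB_j(x).\tag{5}$$
Proposition 1 suggests the estimator
$$\widetilde g(\omega)=\overline Q(T^{-1}\varphi_\omega).\tag{6}$$
It is continuous in $\omega$ in mean square, and we take a measurable version.

We will use Gaussian hypercontractivity [17, Ch. 5]: if $F=\sum_kF_k$ is a Wiener chaos expansion and $p\ge2$, then
$$\|F\|_{(p)}^2\le\sum_k(p-1)^k\|F_k\|_{(2)}^2.\tag{7}$$

### A. Results on a bounded window

The first lemma controls the fluctuations of $\overline Q$, and the second controls the test functions.

**Lemma 1.** *For $p\ge2$, the three terms of (5) have $\|\cdot\|_{(p)}$ norms bounded by constant multiples of $\|f\|_2^2\|\psi\|_2$, $\sigma\|f\|_2\|\psi\|_2$ and $\sigma^2\|\psi\|_2$. They are uncorrelated, and the last two are centered. Moreover,*
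$$\|\overline Q(\psi)-\mathbb E\overline Q(\psi)\|_{(p)}\lesssim M^{-1/2}(\sigma^2+\|f\|_2^2)\|\psi\|_2 .$$

*Proof.* We have $\|f_j\|_1\le\|f_j\|_2\le\sqrt{3/2}\,\|f\|_2$. Young's inequality gives $\|R_j\|_2\lesssim\|f\|_2^2$ and $\|\psi*f_j\|_2\lesssim\|f\|_2\|\psi\|_2$. Also $\iint_{I^2}\psi(x-x')^2\le\|\psi\|_2^2$. Given $f_j$, the three terms lie in the chaoses of orders $0,1,2$, so the Itô isometry and (7) prove the claims about them.

The last bound follows from the Marcinkiewicz–Zygmund inequality, which gives $\|M^{-1}\sum_jX_j\|_{(p)}\lesssim M^{-1/2}\|X_1\|_{(p)}$ for centered i.i.d. variables. ∎

**Lemma 2.** *For an integer $\ell\ge1$ let $\varphi_{\omega,\ell}=\sum_{k\in\mathbb Z}\chi(k/\ell)\varphi_{\omega+k}$, so that $\varphi_{\omega,1}=\varphi_\omega$. For every $r\ge0$,*
$$\|\langle z\rangle^r\mathcal M\varphi_{\omega,\ell}\|_2\lesssim\ell^{1/2}(1+|\omega|/\ell)^r .$$

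*Proof.* See Appendix A. ∎

**Theorem 1.** *Assume Model 2. For all $M$, $\sigma$ and $\omega$, we have $\mathbb E\widetilde g(\omega)=Pf(\omega)$. For $1\le W<\infty$,*
$$\mathbb E\|\widetilde g-Pf\|_{L^2(-W,W)}^2\lesssim\frac{W^{2\beta+1}}{M}\Big(\sigma^4+\sigma^2\|f\|_2^2+(1\wedge\eta^2W^2)\|f\|_2^4\Big).$$

*Proof.* Unbiasedness follows from (5) and Proposition 1. Let $\psi=T^{-1}\varphi_\omega$. Proposition 1 and Lemma 2 give $\|\langle z\rangle^r\mathcal M\psi\|_2\lesssim\langle\omega\rangle^{\beta+r}$. By Lemma 1, the last two terms of (5) have total variance $\lesssim\langle\omega\rangle^{2\beta}(\sigma^2\|f\|_2^2+\sigma^4)$.

By (3), the first term equals $\Psi(\lambda_j)$, where
$$\Psi(\lambda)=\frac1\pi\int\lambda^{3/2+iz}\mathcal M\psi(z)\,\mathcal MR(z)^*dz .$$
On $[\frac12,\frac32]$, Cauchy–Schwarz gives $|\Psi|\lesssim\langle\omega\rangle^\beta\|f\|_2^2$ and $|\Psi'|\lesssim\langle\omega\rangle^{\beta+1}\|f\|_2^2$. Hence
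$$\operatorname{Var}\Psi(\lambda)\le\mathbb E(\Psi(\lambda)-\Psi(1))^2\lesssim\langle\omega\rangle^{2\beta}(1\wedge\eta^2\langle\omega\rangle^2)\|f\|_2^4 .$$
Add the variances, divide by $M$, and integrate over $\omega$. ∎

**Remark 1.** Under Model 1, let $r_k=(1-a)^k/(1+a)^{k+1}$. By (4), $1/\mu(z)=2a(\frac52+iz)\sum_{k\ge0}r_k^{5/2+iz}$. Only the values of $\psi$ on $[-1,1]$ enter $Q_j$, and Itô's formula gives $Q_j(\varphi_\omega)=Py_j(\omega)-\sigma^2$. So (3) yields
$$\widetilde g(\omega)=2a\sum_{k\ge0}r_k^3\big(3G(r_k\omega)+r_k\omega\,G'(r_k\omega)\big),\qquad G=\frac1M\sum_jPy_j-\sigma^2 .$$
This is the inversion formula of [1] with the smoothing left out. Smoothing is not needed because the noise has compact support, which makes $G$ real analytic.

### B. Results on the whole line

The variance bound for $\widetilde g(\omega)$ grows with $|\omega|$, so on the whole line the high frequencies must be regularized. Consider the local sums
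$$S_\ell h(\omega)=\sum_{k\in\mathbb Z}\chi(k/\ell)h(\omega+k),\qquad S_1h=h .$$
Since $g\ge0$, every $S_\ell g$ is an upper bound for $g$. When $\beta>\frac12$, the noise bound for $S_\ell\widetilde g$ decreases with $\ell$, although more terms are being added. Long sums can therefore certify that $g$ is small.

For $K=2,4,8,\dots$ let $J_K=\{K\le|\omega|<2K\}$ and $\gamma_K=\nu K^\beta$. Define the multiscale estimator by $\widetilde g_{\rm ms}=\widetilde g$ on $(-2,2)$ and
$$\widetilde g_{\rm ms}(\omega)=\Big(\min_{\ell\in\{1,2,4,\dots,K/2\}}S_\ell\widetilde g(\omega)-\gamma_K\Big)_+,\qquad\omega\in J_K.\tag{8}$$
Its error depends on the spectral mass near each block,
$$m_K=\sup_{\omega\in\mathbb R}\ \sum_{k\in\mathbb Z:\ K/2\le|\omega+k|\le3K}g(\omega+k).$$
The following is the main upper bound.

**Theorem 2.** *Assume Model 2 with $\beta>\frac12$, and let $\|f\|_2\le\sigma$. Then for every $K=2,4,8,\dots$,*
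$$\mathbb E\|\widetilde g_{\rm ms}-Pf\|_{L^2(J_K)}^2\lesssim\min\{K\gamma_K^2,\ \gamma_Km_K,\ m_K^2\}+\frac{\nu^2}{K}.$$

*Proof.* Write $\gamma=\gamma_K$, $m=m_K$ and $V=\min\{K,m/\gamma,m^2/\gamma^2\}$, so that the minimum in the statement is $\gamma^2V$. Below, $\ell$ ranges over the scales in (8). The definition of $m$ gives
$$g\le S_\ell g\le m\ \text{ on }J_K,\qquad\int_{J_K}S_\ell g\le2\ell m.\tag{9}$$
Let $\xi_\ell=S_\ell\widetilde g-S_\ell g$. Since $S_\ell\widetilde g(\omega)=\overline Q(T^{-1}\varphi_{\omega,\ell})$, Proposition 1 and Lemmas 1 and 2 give
$$\|\xi_\ell(\omega)\|_{(p)}\lesssim\gamma\,\ell^{1/2-\beta},\qquad\omega\in J_K,\quad p\ge2.\tag{10}$$

*Underestimation.* From $S_\ell g\ge g$ and $\widetilde g_{\rm ms}\ge0$ we get
$$(g-\widetilde g_{\rm ms})_+\le g\wedge\Big(\gamma+\sum_\ell|\xi_\ell|\Big).$$
The scales are dyadic and $\beta>\frac12$, so (10) shows that the sum has $\|\cdot\|_{(2)}$ norm $\lesssim\gamma$. By (9),
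$$\mathbb E\int_{J_K}(g-\widetilde g_{\rm ms})_+^2\lesssim\int_{J_K}(g\wedge\gamma)^2\lesssim\gamma^2V .$$

*Overestimation.* Let $E_\ell=\{\omega\in J_K:S_\ell g(\omega)>\gamma/2\}$. Its measure is at most $2K$. By (9), its measure is also at most $4\ell m/\gamma$, and it is empty if $m\le\gamma/2$. Together these give $|E_\ell|\lesssim\ell V$.

For $\omega\in E_1$ we use $(\widetilde g_{\rm ms}-g)_+\le|\xi_1|$, which has second moment $\lesssim\gamma^2$.

For $\omega\in J_K\setminus E_1$, let $\ell$ be the largest scale with $\omega\notin E_\ell$. This scale is not random, and either $\ell=K/2$ or $\omega\in E_{2\ell}$. By (8), $\widetilde g_{\rm ms}(\omega)\le(\xi_\ell(\omega)-\gamma/2)_+$. Choose $p\ge2$ with $p(\beta-\frac12)\ge2\beta+2$. Then (10) gives
$$\mathbb E(\xi_\ell-\gamma/2)_+^2\le(2/\gamma)^{p-2}\,\mathbb E|\xi_\ell|^p\lesssim\gamma^2\ell^{-2\beta-2}.$$
Integrating over $J_K$,
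$$\mathbb E\int_{J_K}(\widetilde g_{\rm ms}-g)_+^2\lesssim\gamma^2\Big(|E_1|+\sum_{\ell<K/2}\frac{|E_{2\ell}|}{\ell^{2\beta+2}}+\frac{K}{K^{2\beta+2}}\Big)\lesssim\gamma^2V+\frac{\nu^2}K .$$
Adding the two contributions proves the theorem. ∎

Summing over the blocks gives the rates.

**Corollary 1.** *Assume Model 2 with $\beta>\frac12$, and let $1\le\sigma^4\le M$. For every $s>0$, $f\in\mathcal F_s$ and $1\le W\le\infty$,*
$$\mathbb E\|\widetilde g_{\rm ms}-Pf\|^2_{L^2(-W,W)}\lesssim\min\Big\{W^{2\beta+1}\frac{\sigma^4}{M},\ \Big(\frac{\sigma^4}M\Big)^{\alpha}\Big\}.$$

*Proof.* By Theorem 1, the interval $(-2,2)$ contributes $O(\nu^2)$, and so does the sum of the terms $\nu^2/K$. This is within both claimed bounds. Summing $K\gamma_K^2$ over $K\le W$ gives the first bound.

For the second, apply the inequality $|h(x)|^2\le2\int_{x-1/2}^{x+1/2}(|h|^2+|h'|^2)$ to $h=\widehat f$. This gives
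$$m_K\le2\int_{K/4\le|\omega|\le4K}\big(|\widehat f|^2+|\widehat{xf}|^2\big).$$
Multiplication by $x\kappa(x)$ is bounded on $H^s(\mathbb R)$, so
$$\sum_KK^{2s}m_K\lesssim1.\tag{11}$$

If $s\ge\beta/2$, put $K_*=\nu^{-1/(2s+\beta+1)}$. By (11),
$$\sum_{K\le K_*}K\gamma_K^2+\sum_{K>K_*}\gamma_Km_K\lesssim\nu^2K_*^{2\beta+1}+\nu K_*^{\beta-2s}=2\nu^{2\alpha}.$$
If $s<\beta/2$, put $K_*=\nu^{-1/(2s+\beta)}$. Then
$$\sum_{K\le K_*}\gamma_Km_K+\sum_{K>K_*}m_K^2\lesssim\nu K_*^{\beta-2s}+K_*^{-4s}=2\nu^{2\alpha}.$$
In both cases Theorem 2 gives the claim. ∎

**Remark 2.** If $0\le\beta\le\frac12$ and $s>\beta/2$ is known, a single threshold attains $\nu^{2\alpha}$. Take $K_*=\nu^{-1/(2s+\beta+1)}$ and $\gamma_K'=\gamma_K(1\vee K/K_*)^{2s-\beta}$, and use $(\widetilde g-\gamma'_K)_+$ on $J_K$. The bound (10) with $\ell=1$ holds for every $\beta$, so the pointwise MSE is
$$\lesssim(g\wedge\gamma_K')^2+\gamma_K^2(\gamma_K/\gamma'_K)^{p-2}.$$
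The blocks $K\le K_*$ contribute $O(\nu^2K_*^{2\beta+1})$. For $K>K_*$, the first term contributes $O(\sum\gamma_K'm_K)=O(\nu K_*^{\beta-2s})$ by (11). The second contributes $O(\nu^2K_*^{2\beta+1})$ once $p$ is large.

## IV. Lower bounds

The data contain more than the mean power spectrum. Even the second moment carries phase information, which is exploited in [4]. A lower bound must therefore control all of the moment tensors
$$U_k=\mathbb E[f_1^{\otimes k}]\in L^2(I^k).$$

**Lemma 3.** *Let $\mathbb P,\mathbb P'$ be the laws of one observation under two hypotheses, with moment tensors $U_k,U_k'$. If $\|f_1\|_2\le2\sigma$ almost surely under both, then*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\lesssim\sum_{k\ge1}\frac{3^k}{\sigma^{2k}k!}\|U_k-U_k'\|_2^2 .$$

*Proof.* See Appendix B. ∎

The hard signals are sums of wave packets. Let $D=16\pi$. Convolving a smooth even bump with $\mathbf 1_{[-1/16,1/16]}$ gives a real even $\phi\in C_c^\infty(-\frac18,\frac18)$ with $\widehat\phi(0)=2$ and $\widehat\phi(kD)=0$ for all integers $k\ne0$. For $K=2Dn$, $0<A\le1$ and $\theta\in\{0,1\}^n$, put
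$$f^\theta(x)=A\phi(x)\sum_{k=1}^n\theta_k\cos(\omega_kx),\qquad\omega_k=K+kD .$$
Since $\widehat\phi$ is Schwartz, for every $N$ we have
$$\widehat{f^\theta}(\omega_k)=A\theta_k,\qquad|\widehat{f^\theta}(\omega)|\lesssim A\,\big\langle\operatorname{dist}(|\omega|,[K,\tfrac32K])\big\rangle^{-N}.\tag{12}$$

Fix a probability density $\rho\in C_c^\infty(-\frac18,\frac18)$. In the next two lemmas, $t$ has density $\rho$ and is independent of $\lambda$, and $U_k^\theta$ denotes the moments of the signal $f^\theta$.

**Lemma 4.** *Let $\|f^\theta\|_2\le1$. Uniformly over all laws of $\lambda$ on $[\frac14,\frac32]$, for every $N$ and every $k\ge2$,*
$$\|U_1^\theta\|_2+\|U_3^\theta\|_2\lesssim K^{-N},\qquad\|U_k^\theta\|_2^2\le C(CKA^2)^{k-2}KA^4,$$
*where $C$ does not depend on $k$.*

*Proof.* See Appendix C. ∎

The dilations enter through the second moment. They smooth it so much that exponentially many of the signals have nearly the same $U_2$.

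**Lemma 5.** *Assume Model 2. For large $n$, the cube $\{0,1\}^n$ can be partitioned into at most $2^{n/16}$ classes such that, within each class,*
$$\|U_2^\theta-U_2^{\theta'}\|_2^2\lesssim A^4K^{1-2\beta}.$$

*Proof.* See Appendix D. ∎

We use three standard facts from [18, Ch. 2]. In the first two, the targets under distinct hypotheses have squared distance at least $d$, and divergences refer to the full sample.

- (Le Cam) Two hypotheses with $\mathrm{KL}\le\frac12$ force a risk of at least $d/16$.
- (Fano) A set of $H\ge16$ hypotheses with pairwise $\mathrm{KL}\le\frac14\log H$ forces a risk of at least $d/8$.
- (Varshamov–Gilbert) For $n\ge8$, there are at least $2^{n/8}$ points of $\{0,1\}^n$ with pairwise Hamming distances at least $n/8$.

To separate the targets, we use Parseval's identity for $h$ supported in $[-1,1]$:
$$\|\widehat h\|_2^2=\pi\sum_{k\in\mathbb Z}|\widehat h(\pi k)|^2.\tag{13}$$

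**Theorem 3.** *Assume Model 2, and let $s>0$, $0<\delta<1$ and $1\le\sigma^4\le M$.*

*(a) For every $W\ge1$, we have $\mathcal R(s,W)\gtrsim\sigma^4/M$.*

*(b) If $\sigma^4\le M^{1-\delta}$, $s\ge\beta/2$ and $M^\delta\le W\le\infty$, then*
$$\mathcal R(s,W)\gtrsim\min\Big\{W^{2\beta+1}\frac{\sigma^4}M,\ \Big(\frac{\sigma^4}M\Big)^\alpha\Big\}.$$

*(c) If $\sigma^4\le M^{1-\delta}$ and Model 1 holds, then $\mathcal R(s,\infty)\gtrsim(\sigma^4/M)^{2s/(2s+1)}$.*

*Proof.* In every hypothesis below, $t$ is independent of $\tau$. All signals lie in $\mathcal F_s$, so Lemma 3 applies.

*(a)* Choose distinct, even, nonnegative $h_0,h_1\in\mathcal F_s\cap C_c^\infty(-\frac1{12},\frac1{12})$ with the same integral $c_0>0$. For $0\le v\le1$ let
$$h_v=(1-v)h_0+vh_1,\qquad\rho_v=c_0^{-1}\,\mathbb E\,h_v(\cdot/\lambda).$$
Since $\mathbb E\lambda=1$, each $\rho_v$ is a probability density on $[-\frac18,\frac18]$.

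Compare the signal $h_0$ with translation density $\rho_v$ against the signal $h_v$ with translation density $\rho_0$. Both have first moment $c_0\,\rho_0*\rho_v$. Also $\|\rho_v-\rho_0\|_1+\|h_v-h_0\|_2\lesssim v$, so $\|U_k-U_k'\|_2\lesssim k2^kv$. By Lemma 3, the divergence for the full sample is $O(Mv^2/\sigma^4)$. It is at most $\frac12$ for $v=c\nu$ with $c$ small.

On the other hand,
$$Ph_v-Ph_0=v(\widehat h_1-\widehat h_0)\big((2-v)\widehat h_0+v\widehat h_1\big).$$
On $[-1,1]$ the last factor is at least $c_0$, and $\widehat h_1-\widehat h_0$ is a nonzero entire function. So $\|Ph_v-Ph_0\|_{L^2(-1,1)}\gtrsim v$, and Le Cam's bound proves (a).

Part (a) implies (b) and (c) for bounded $M$, so we now take $M$ large.

*(b)* Let $K$ be the largest multiple of $2D$ not exceeding $\min\{W/2,\nu^{-1/(2s+\beta+1)}\}$. Let $A^2=c\nu K^\beta$ with $c\le1$, so that $A^2\le cK^{-2s-1}$. By (12), every $f^\theta$ lies in $\mathcal F_s$ if $c$ is small.

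The hypotheses on $\sigma$ and $W$ imply that $K$ grows at least like a fixed positive power of $M$. We can therefore fix $N$ with $MK^{-N}\le1$.

Intersect a Varshamov–Gilbert set with the classes of Lemma 5. One of the intersections, $\Theta$, has at least $2^{n/16}$ elements. For distinct $\theta,\theta'\in\Theta$, (12) and (13) give $\|Pf^\theta-Pf^{\theta'}\|_2^2\ge\pi A^4n/8$. The region $|\omega|>2K$ contributes only $O(A^4)$. Hence
$$\|Pf^\theta-Pf^{\theta'}\|^2_{L^2(-W,W)}\gtrsim A^4K .$$

In Lemma 3, bound the term $k=2$ by Lemma 5 and the other terms by Lemma 4. Since $\sigma\ge1$ and $KA^2\le1$, the divergence for one observation is
$$\lesssim K^{-N}+\sigma^{-4}A^4K^{1-2\beta}+\sigma^{-4}(KA^2)^2KA^4 .$$
The condition $s\ge\beta/2$ gives $(KA^2)^2\le K^{-4s}\le K^{-2\beta}$, so the last term is at most the middle one. The divergence for the full sample is thus $O(1+c^2K)$. For small $c$ and large $M$, this is at most $\frac14\log|\Theta|$. Fano's bound gives
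$$\mathcal R(s,W)\gtrsim A^4K=c^2\nu^2K^{2\beta+1},$$
which is (b).

*(c)* Let $K$ be the largest multiple of $2D$ not exceeding $\nu^{-1/(2s+1)}$, and let $A^2=c\nu K\le cK^{-2s}$. Take
$$h=A\phi(x)\cos(\omega_1x),\qquad\bar h=h(\cdot/r),\qquad r=\omega_1/\omega_2 .$$
Both have squared $H^s$ norm $O(A^2K^{2s})$, so they lie in $\mathcal F_s$ for small $c$. By (12), $Ph(\omega_2)=0$ and $P\bar h(\omega_2)=r^2A^2$. Then (13) gives $\|Ph-P\bar h\|_2^2\gtrsim A^4$.

Use the translation density $\rho$ for both signals. Dilating $\bar h$ by $\lambda$ is the same as dilating $h$ by $r\lambda$. Since $1-r\le D/K$, the uniform densities $p_0$ of $\lambda$ and $p_1$ of $r\lambda$ satisfy $\|p_0-p_1\|_1\lesssim1/K$. If $U_k[u]$ denotes the moment of $h$ at a fixed dilation factor $u$, then
$$U_k-U_k'=\int_{1/4}^{3/2}(p_0-p_1)(u)\,U_k[u]\,du .$$
Here $\|U_k[u]\|_2\le(CA)^k$ for all $k$, and $\|U_1[u]\|_2\lesssim K^{-N}$ by Lemma 4. By Lemma 3, the divergence for the full sample is
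$$\lesssim MK^{-N}+\frac{MA^4}{\sigma^4K^2}=MK^{-N}+c^2 .$$
This is at most $\frac12$ for suitable $N$, small $c$ and large $M$. Le Cam's bound gives $\mathcal R(s,\infty)\gtrsim A^4\asymp\nu^{4s/(2s+1)}$. ∎

Combining Theorem 3 with Corollary 1 and Remark 2 determines the minimax risk.

**Corollary 2.** *Let $1\le\sigma^4\le M^{1-\delta}$.*

1. *Under Model 1, the rates (2) hold for every $s>0$, and $\widetilde g_{\rm ms}$ attains them simultaneously. On each fixed window the minimax risk has order $\sigma^4/M$.*
2. *Under Model 2 with $\beta>\frac12$, $s\ge\beta/2$ and $M^\delta\le W\le\infty$,*
$$\mathcal R(s,W)\asymp\min\Big\{W^{2\beta+1}\frac{\sigma^4}M,\ \Big(\frac{\sigma^4}M\Big)^{\frac{4s+1}{4s+2\beta+2}}\Big\}.$$
3. *Without dilations ($\tau=0$, so $\beta=0$), $\mathcal R(s,\infty)\asymp(\sigma^4/M)^{(4s+1)/(4s+2)}$ for every $s>0$.*

**Remark 3.** Comparing the first and third statements shows that uniform dilations strictly lower the exponent on the whole line. Also, for large $M$, parts (b) and (c) of Theorem 3 use a single translation density $\rho$. Knowing this density would therefore not improve (2).

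## V. Conclusion

We have determined the optimal rate for power spectrum estimation in noisy dilation MRA, on fixed windows and on the whole line, for every Sobolev smoothness. The estimator combines an exactly unbiased inversion with a minimum over scales, and it has no bandwidth to choose.

Some questions remain open. The constants in the lower bounds depend on $\eta$, so the transition to the dilation-free rate as $\eta\to0$ is not described. The lower bounds on the whole line require $M/\sigma^4$ to be at least a small power of $M$. For nonuniform dilations with $\beta>\frac12$ and $s<\beta/2$, only the upper bound is proved. It would also be useful to find the corresponding rates for the bispectrum and for the signal itself.

## Appendix A. Proof of Lemma 2

Since $\chi$ is even, $\varphi_{\omega,\ell}(u)=\kappa(u)\cos(\omega u)X_\ell(u)$, where by Poisson summation
$$X_\ell(u)=\sum_k\chi(k/\ell)e^{iku}=\ell\sum_{k}\widehat\chi\big(\ell(u+2\pi k)\big).$$
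For $|u|\le2$ we have $|u+2\pi k|\ge|u|\vee4|k|$. Hence $|X_\ell^{(q)}(u)|\lesssim\ell^{1+q}\langle\ell u\rangle^{-N}$ on that interval, for all integers $q,N\ge0$. The Leibniz rule gives
$$|\varphi_{\omega,\ell}^{(q)}(u)|\lesssim\ell(\ell+|\omega|)^q\langle\ell u\rangle^{-N},\qquad\text{so}\qquad\|u^q\varphi_{\omega,\ell}^{(q)}\|_2\lesssim\ell^{1/2}(1+|\omega|/\ell)^q .$$
For integer $r$, the operator $(u\partial_u+\frac12)^r$ is a linear combination of the operators $u^q\partial_u^q$ with $q\le r$. So (3) proves the lemma for integer $r$. Hölder's inequality in $z$ gives the remaining values. ∎

## Appendix B. Proof of Lemma 3

Let $\mathbb E_0$ denote expectation under pure noise, $Y=\sigma B$. By the Cameron–Martin formula, the likelihood ratio of $\mathbb P$ against pure noise is
$$Z=\mathbb E_{f_1}\exp\Big(\frac1\sigma\int f_1\,dB-\frac{\|f_1\|_2^2}{2\sigma^2}\Big)=1+\sum_{k\ge1}\frac{I_k(U_k)}{\sigma^kk!}.$$
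Here $I_k$ is the multiple Wiener integral, which satisfies $\mathbb E_0I_k(U)^2=k!\,\|U\|_2^2$ for symmetric $U$. Define $Z'$ in the same way.

Jensen's inequality gives $\mathbb E_0(Z')^{-2}\le\mathbb E\exp(3\|f_1\|_2^2/\sigma^2)\le e^{12}$, the expectation being under the second hypothesis. Bounding KL by the $\chi^2$ divergence and using Cauchy–Schwarz,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\mathbb E_0\frac{(Z-Z')^2}{Z'}\le e^6\big(\mathbb E_0(Z-Z')^4\big)^{1/2}.$$
Now apply (7) with $p=4$. ∎

## Appendix C. Proof of Lemma 4

Write $f=f^\theta$. Since $t$ and $\lambda$ are independent,
$$\widehat U_k(\zeta_1,\dots,\zeta_k)=\widehat\rho(\zeta_1+\dots+\zeta_k)\ \mathbb E\prod_{q=1}^k\lambda\widehat f(\lambda\zeta_q).\tag{14}$$

Let $k\in\{1,3\}$. By (12), restricting $\widehat f$ to $\{0.9K\le|\omega|\le1.6K\}$ changes (14) by $O(K^{-N})$ in $L^2$. A sum of one or three numbers from this set has modulus at least $0.2K$. After the restriction, $\widehat\rho$ is therefore evaluated only at points of modulus at least $0.2K/1.5$, where it is $O(K^{-N})$. The remaining factor is bounded in $L^2$. This proves the first claim.

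By (12), $\|\widehat f\|_\infty\lesssim A$ and $\|f\|_2^2\lesssim KA^2$. Jensen's inequality in (14) gives
$$\|U_2\|_2^2\lesssim\|\widehat\rho\|_2^2\,\|\widehat f\|_\infty^2\,\|\widehat f\|_2^2\lesssim KA^4 .$$
Finally, for independent copies $f_1,f_2$ of the transformed signal and $k\ge2$,
$$\|U_k\|_2^2=\mathbb E\langle f_1,f_2\rangle^k\le\big(\tfrac32\|f\|_2^2\big)^{k-2}\,\mathbb E\langle f_1,f_2\rangle^2=\big(\tfrac32\|f\|_2^2\big)^{k-2}\|U_2\|_2^2 .$$
This proves the second claim. ∎

## Appendix D. Proof of Lemma 5

We suppress $\theta$, and write $\Delta$ for the difference between the values of a quantity at $\theta$ and at $\theta'$.

*Step 1: reduction to the operator $T$.* By Plancherel and conjugate symmetry, it suffices to bound the $L^2$ norm of $\Delta\widehat U_2(\omega',-\omega)$ over $\omega>0$ and $\omega'\in\mathbb R$. By (14),
$$\widehat U_2(\omega',-\omega)=\widehat\rho(\omega'-\omega)\,\mathbb E\big[\lambda^2\widehat f(\lambda\omega')\widehat f(\lambda\omega)^*\big].$$
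By (12), inserting $\mathbf 1_{[K/2,2K]}(\lambda\omega)$ inside the expectation changes this function by $O(A^2K^{-\beta})$ in $L^2$. Substitute $\omega'=\omega(1+\zeta/K)$, which has Jacobian $\omega/K$. The truncated function becomes $\widehat\rho(\omega\zeta/K)\,TF_\zeta(\omega)$, where
$$F_\zeta(\omega)=\widehat f(\omega+\omega\zeta/K)\,\widehat f(\omega)^*\,\mathbf 1_{[K/2,2K]}(\omega).$$
The function $TF_\zeta$ is supported in $[K/3,4K]$, and $\widehat\rho$ is Schwartz. Therefore
$$\|\Delta U_2\|_2^2\lesssim\int\langle\zeta\rangle^{-2-4\beta}\|T\Delta F_\zeta\|_2^2\,d\zeta+A^4K^{-2\beta}.\tag{15}$$

*Step 2: passage to a sequence.* Since $\log12<2\pi$, Fourier series in $\log\omega$ give $2\pi\|h\|_2^2=\sum_{k\in\mathbb Z}|\mathcal Mh(k)|^2$ for every $h$ supported in $[K/3,4K]$. Put $c_k(\zeta)=\mathcal MF_\zeta(k)$. By (3), (12) and the upper bound on $|\mu|$,
$$\|T\Delta F_\zeta\|_2^2\lesssim\sum_k\langle k\rangle^{-2\beta}|\Delta c_k(\zeta)|^2,\qquad\sum_k|c_k(\zeta)|^2\lesssim KA^4.\tag{16}$$

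Write the first factor of $F_\zeta$ as a Fourier integral over $|x|\le\frac18$. This shows that $c_k(\zeta)$ is an absolutely convergent superposition of exponentials $e^{-i\zeta v}$, with $v=\omega x/K\in[-\frac14,\frac14]$. For such $v$, the Fourier series of $\kappa(v)e^{-i\zeta v}$ on $(-\pi,\pi)$ gives
$$e^{-i\zeta v}=\frac1{2\pi}\sum_{l\in\mathbb Z}\widehat\kappa(\zeta-l)e^{-ilv},\qquad\text{and so}\qquad c_k(\zeta)=\frac1{2\pi}\sum_l\widehat\kappa(\zeta-l)c_k(l).$$
By Cauchy–Schwarz, $|\Delta c_k(\zeta)|^2\lesssim\sum_l|\widehat\kappa(\zeta-l)|\,|\Delta c_k(l)|^2$. Also $\int\langle\zeta\rangle^{-r}|\widehat\kappa(\zeta-l)|d\zeta\lesssim\langle l\rangle^{-r}$ for $r\ge0$.

Set $x_{kl}=c_k(l)/(C A^2K^{1/2}\langle l\rangle)$. By (16), for a large enough constant $C$ the sequence $x$ lies in the unit ball of $\ell^2(\mathbb Z^2)$. Now (15) gives
$$\|\Delta U_2\|_2^2\lesssim KA^4\sum_{k,l}\big(\langle k\rangle\langle l\rangle^2\big)^{-2\beta}|\Delta x_{kl}|^2+A^4K^{-2\beta}.$$
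The number of pairs with $\langle k\rangle\langle l\rangle^2\le u$ is at most $\sum_l3u\langle l\rangle^{-2}\lesssim u$. List the real and imaginary parts of the $x_{kl}$ as $x_1,x_2,\dots$, in increasing order of $\langle k\rangle\langle l\rangle^2$. Then
$$\|\Delta U_2\|_2^2\lesssim KA^4\sum_{q\ge1}q^{-2\beta}|\Delta x_q|^2+A^4K^{-2\beta}.\tag{17}$$

*Step 3: covering.* Let $\mathcal E=\{(q^{-\beta}x_q)_{q\ge1}:\|x\|_{\ell^2}\le1\}$, and let $\mathcal E_d$ be its projection onto the first $d$ coordinates. The ellipsoid $\mathcal E_d$ contains the centered ball of radius $d^{-\beta}$.

Take a maximal $2d^{-\beta}$-separated subset of $\mathcal E_d$. The open balls of radius $d^{-\beta}$ about its points are disjoint and lie in $2\mathcal E_d$. Comparing volumes, the subset has at most
$$2^d\prod_{q\le d}(d/q)^\beta\le(2e^\beta)^d$$
points. For any element of $\mathcal E$, the coordinates beyond $d$ have norm at most $d^{-\beta}$. So $\mathcal E$ is covered by at most $(2e^\beta)^d$ balls of radius $3d^{-\beta}$.

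Let $d$ be the largest integer with $(2e^\beta)^d\le2^{n/16}$, so that $d\asymp K$ for large $n$. Assign each $\theta$ to one ball containing its sequence $(q^{-\beta}x_q)$. Within each class, (17) gives $\|\Delta U_2\|_2^2\lesssim A^4K^{1-2\beta}$. ∎
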